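# Gain conditions for finite-step capture of the implicitly discretized PID-like sliding-mode controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proper implicit discretization of the PID-like sliding-mode controller is studied on a double integrator with exactly measured states and a matched disturbance of slope at most $\Delta$. Global finite-step convergence to its sliding mode, called capture, is known from a computer-assisted proof for two one-parameter families of gains $(k_1,k_2,k_3)$ and $\Delta\le k_3/2$. This paper determines the set of all positive gains with global capture up to absolute constants. Capture holds for every sampling time if $\Delta<k_3$ and the ratios $k_3/(k_1^{3/4}k_2)$ and $\Delta k_2^{2/3}/(k_1k_3^{2/3})$ lie below explicit thresholds. It fails if $\Delta\ge k_3$ or if either ratio exceeds an absolute constant. For $3k_2^2k_3\le k_1^3\le k_2^4/12$, it holds exactly when $\Delta<k_3$. For the two known families, the slope bounds are raised to $2k_3/3$ and $4k_3/5$. Third-order output accuracy follows wherever capture holds. The proofs need no computer assistance.

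## 1. Introduction

A discontinuous integrator allows a continuous control signal to cancel a Lipschitz disturbance in finite time. For the double integrator, a simple law of this kind is

$$
u=-k_1\lfloor x_1\rceil^{1/3}-k_2\lfloor x_2\rceil^{1/2}+v,\qquad \dot v\in-k_3\lfloor x_1\rceil^0 . \tag{1}
$$

Moreno (2015) gave a Lyapunov function for disturbance slopes $\Delta<k_3$, with $k_2$ sufficiently large and $k_3$ sufficiently small. Pérez-Ventura et al. (2021) studied (1) as a PID-like controller and proposed numerical tunings. Zapf et al. (2026b) certified the tuning $(2.7,5.345,1.1)$ at $\Delta=1$ by exact computation. All these results concern continuous time.

A sampled implementation needs its own proof. Seeber and Andritsch (2025) constructed a proper implicit discretization of the super-twisting controller and analyzed it with a Lyapunov function that has convex sublevel sets. Zapf et al. (2026a), the work closest to this paper, extended that construction to (1). Their controller has the optimal accuracy orders once its internal states are captured at zero. They prove capture for two gain designs and $\Delta\le k_3/2$, using interval arithmetic on more than 45,000 rectangles per design, and they show that $\Delta<k_3$ is necessary. Other gains, and slopes between $k_3/2$ and $k_3$, remained open.

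This paper treats the same digital controller for arbitrary positive gains. Up to absolute constants in the last two inequalities, global capture is shown to be equivalent to

$$
\Delta<k_3,\qquad k_3\lesssim k_1^{3/4}k_2,\qquad \Delta\lesssim k_1(k_3/k_2)^{2/3}.
$$

The second inequality plays the role of the Routh–Hurwitz condition $k_3<k_1k_2$ of linear PID control. The sufficient conditions are explicit. They reach the necessary bound $\Delta<k_3$ on a set of gains with nonempty interior, and they cover both earlier designs with larger slopes. The proof replaces the numerical certificate by two sets given in closed form, one for weak and one for strong damping.

Section 2 recalls the controller and what is known about it. Section 3 states the results, Section 4 proves capture, and Section 5 proves the converse. Section 6 concludes, and Appendix A lists the parameter values used in the proof.

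*Notation.* For $r>0$, $\lfloor z\rceil^r=|z|^r\operatorname{sgn}z$. The set $\lfloor z\rceil^0$ is $\{\operatorname{sgn}z\}$ if $z\ne0$ and $[-1,1]$ if $z=0$. Further, $z_\pm=\max\{\pm z,0\}$ and $D(\gamma)=\operatorname{diag}(\gamma^3,\gamma^2,\gamma)$. Norms and distances are Euclidean.

## 2. Motivation and problem statement

The plant and the disturbance class are

$$
\dot x_1=x_2,\qquad \dot x_2=u+\phi,\qquad |\phi(t)-\phi(t')|\le\Delta|t-t'| . \tag{2}
$$

The exact samples $x_{i,k}=x_i(t_k)$ are available at $t_k=kT$. The input $u_k$ is unconstrained, applied without delay and held on $[t_k,t_{k+1})$. Let $\bar\phi_k$ be the average of $\phi$ over this interval. For $k\ge1$, the controller knows $\bar\phi_{k-1}=(x_{2,k}-x_{2,k-1})/T-u_{k-1}$ at time $t_k$.

### 2.1. The controller

For gains $k_1,k_2,k_3>0$, the controller of Zapf et al. (2026a) is

$$
\begin{aligned}
a_{k+1}&=a_k+Tb_{k+1},\\
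b_{k+1}&=b_k+T\big[-k_1\lfloor a_{k+1}\rceil^{1/3}-k_2\lfloor b_{k+1}\rceil^{1/2}+v_{k+1}+\bar\phi_{k-1}\big],\\
v_{k+1}&=v_k-Tk_3\sigma_k,\qquad \sigma_k\in\lfloor a_{k+1}\rceil^0,\\
u_k&=\frac{a_{k+1}-x_{1,k}}{T^2}-\frac{3x_{2,k}}{2T}-\bar\phi_{k-1}.
\end{aligned}\tag{3}
$$

It starts from $a_0=x_{1,0}+Tx_{2,0}/2$, $b_0=x_{2,0}$, $\bar\phi_{-1}=0$ and any $v_0\in\mathbb R$.

Put $q_k=v_k+\bar\phi_{k-2}$. *Capture* means that $a_k=b_k=q_k=0$ for all $k$ from some index on, and $k_{\rm cap}\ge2$ denotes the least such index. Capture is *global* if it occurs for every initial plant state, every $v_0$ and every disturbance in (2). The problem is to decide for which gains and slopes capture is global.

### 2.2. Earlier results

The following four facts are taken from Zapf et al. (2026a, Sections 2.2, 4.1, 4.3 and 5, respectively). Their proofs hold for all positive gains and do not use the certificate.

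**(F1)** The implicit step in (3) has exactly one solution.

**(F2)** For $k\ge2$, the vector $\zeta_k=(a_k/T^3,b_k/T^2,q_k/T)$, with components written $(x,y,w)$, follows the recurrence

$$
\begin{aligned}
x^+&=x+y^+,\\
y^+&=y-k_1\lfloor x^+\rceil^{1/3}-k_2\lfloor y^+\rceil^{1/2}+w^+,\\
w^+&\in w-k_3\lfloor x^+\rceil^0+\delta_k,
\end{aligned}\tag{4}
$$

where $\delta_k=(\bar\phi_{k-1}-\bar\phi_{k-2})/T\in[-\Delta,\Delta]$. Global capture requires $\Delta<k_3$.

**(F3)** If $\Delta<k_3$, the set $\{2|x|+|y|+|w|+k_2|x|^{1/2}\le k_3-\Delta\}$ is invariant under (4). On it the successor is $(0,-x,-x-y-k_2\lfloor x\rceil^{1/2})$, so the state is zero after at most three steps and stays zero.

**(F4)** For $k\ge3$,

$$
|x_{1,k}-a_k+Tb_k/2|\le\tfrac78\Delta T^3,\qquad |x_{2,k}-b_k|\le\tfrac{23}{12}\Delta T^2 .
$$

Both left-hand sides vanish if $\phi$ is constant on $[t_{k-3},t_k]$.

The same paper proves global capture for the two designs of Table 1 and $\Delta\le k_3/2$.

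*Table 1. The two designs, with $\Lambda>0$, and the slope bounds for which global capture is proved.*

| Design | $(k_1,k_2,k_3)$ | Zapf et al. (2026a) | Theorem 1(d) |
|---|---|---|---|
| A | $(2.7\Lambda^{2/3},\,5.345\Lambda^{1/2},\,1.1\Lambda)$ | $k_3/2$ | $2k_3/3$ |
| B | $(5\Lambda^{2/3},\,10\Lambda^{1/2},\,2\Lambda)$ | $k_3/2$ | $4k_3/5$ |

## 3. Gain conditions

### 3.1. Capture theorem

**Theorem 1 (Global finite-step capture).** *Let $k_1,k_2,k_3>0$ and $0\le\Delta<k_3$, and assume one of the following:*

- *(a) $12k_1^3\le k_2^4$ and $k_3+\Delta\le\frac23k_1^3/k_2^2$;*
- *(b) $12k_1^3\le k_2^4$, $k_3+\Delta\le\frac1{34}k_1^{3/4}k_2$ and $\Delta\le\frac14k_1(k_3/k_2)^{2/3}$;*
- *(c) $12k_1^3\ge k_2^4$ and $k_3+\Delta\le\frac1{1500}k_1^{3/4}k_2$;*
- *(d) the gains belong to design A and $\Delta\le\frac23k_3$, or to design B and $\Delta\le\frac45k_3$.*

*Then the loop (2)–(3) has global capture for every $T>0$, and*

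$$
t_{k_{\rm cap}}\le K\big(T+|a_2|^{1/3}+|b_2|^{1/2}+|q_2|\big), \tag{5}
$$

*where $K$ depends only on the gains and $\Delta$. The origin of (4) is Lyapunov stable, uniformly over all sequences $|\delta_k|\le\Delta$.*

Case (a) and (F2) together give an exact slope threshold.

**Corollary 2 (Exact slope bound).** *If $3k_2^2k_3\le k_1^3\le k_2^4/12$, then for every $T>0$ capture is global if and only if $\Delta<k_3$.*

For example, the gains $(5.3,6.7,1.1)$ have the integral gain of design A with $\Lambda=1$ and admit every $\Delta<1.1$.

### 3.2. Sharpness

Define

$$
\Theta=\max\Big\{\frac{k_3}{k_1^{3/4}k_2},\ \frac{\Delta\,k_2^{2/3}}{k_1k_3^{2/3}}\Big\}.
$$

**Theorem 3 (The capture region up to constants).** *There is an absolute constant $C$ such that the following holds for all positive gains, all $0\le\Delta<k_3$ and all $T>0$.*

*(i) If $\Theta\le1/3000$, capture is global.*

*(ii) If $\Theta\ge C$, there are initial data and a disturbance in (2) for which the sampled plant state is unbounded and capture never occurs.*

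Part (i) follows from cases (b) and (c) of Theorem 1, because $k_3+\Delta<2k_3$. Part (ii) is proved in Section 5.

### 3.3. Sampled and intersample bounds

The accuracy theorem of Zapf et al. (2026a) now extends to the new gains and slopes, by the same argument and with the same constants.

**Corollary 4 (Accuracy).** *Under the hypotheses of Theorem 1, let $k\ge\max\{k_{\rm cap},3\}$ and $t\in[t_k,t_{k+1})$. Then*

$$
|x_{1,k}|\le\tfrac78\Delta T^3,\qquad |x_{2,k}|\le\tfrac{23}{12}\Delta T^2,
$$

$$
|x_1(t)|\le\tfrac{17}{12}\Delta T^3,\qquad |x_2(t)|\le\tfrac{49}{24}\Delta T^2,\qquad |u(t)+\phi(t)|\le\tfrac{13}3\Delta T .
$$

*If $\phi$ is eventually constant, then $x_1=x_2=u+\phi=0$ after a finite time.*

*Proof.* The sampled bounds are (F4) with $a_k=b_k=0$. On a sampling interval, $u+\phi$ is within $\Delta T/2$ of its mean $(x_{2,k+1}-x_{2,k})/T$, which gives the last bound. The error of linear interpolation is at most $T^2/8$ times a bound on the second derivative. Applying this to $x_1$ and $x_2$ gives the other two bounds.

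If $\phi$ is eventually constant, the samples eventually vanish by (F4). The acceleration is then constant with zero mean on each interval, hence zero. ∎

## 4. Global finite-step capture

The proof of Theorem 1 has four steps. Section 4.1 reduces the data to three parameters. Section 4.2 shows that a single set with a suitable boundary property yields capture. Sections 4.3 and 4.4 construct such sets, and Section 4.5 chooses their parameters. Throughout, $\Delta<k_3$.

### 4.1. Normalized recurrence

Put $\chi=(\xi,\eta,w)=(k_1^3x,k_2^2y,w)$, abbreviate $p=\lfloor\xi\rceil^{1/3}$ and $s=\lfloor\eta\rceil^{1/2}$, and let

$$
\varepsilon=\frac{k_1^3}{k_2^4},\qquad h_0=\frac{k_1^3}{k_2^2},\qquad \kappa=\frac{k_3}{h_0},\qquad d=\frac{\Delta}{h_0}.
$$

Each step of (4) then reads $\chi=\chi^+-h_0F$ with some $F\in\mathcal F(\chi^+)$, where

$$
\mathcal F(\chi)=\Big\{\Big(\eta,\ \frac{w-p-s}{\varepsilon},\ F_3\Big):\ F_3\in-\kappa\lfloor\xi\rceil^0+[-d,d]\Big\}.
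$$

This field is odd and satisfies $\mathcal F(D(\gamma)\chi)=\gamma^{-1}D(\gamma)\mathcal F(\chi)$.

Below, $m$ and $M$ are any numbers with $0<m\le\kappa-d$ and $M\ge\kappa+d$. Thus $|F_3|\le M$ everywhere, and $F_3\operatorname{sgn}\xi\le-m$ for $\xi\ne0$. The ratios in Theorem 1 become

$$
(\kappa+d)\,\varepsilon^{3/4}=\frac{k_3+\Delta}{k_1^{3/4}k_2},\qquad \frac d{\kappa^{2/3}}=\frac{\Delta k_2^{2/3}}{k_1k_3^{2/3}} . \tag{6}
$$

Since the signed powers are increasing, (4) implies

$$
|w^+|\le|w|+2k_3,\qquad |y^+|\le|y|+|w^+|+k_1|x|^{1/3}. \tag{7}
$$

For a fixed increment $\delta_k$, the successor map is therefore locally bounded. It is single-valued by (F1) and has a closed graph, so it is continuous.

### 4.2. Trapping sets

Call a compact set $\mathcal K$ with $0\in\operatorname{int}\mathcal K$ *trapping* if there is $c_0>0$ such that

$$
\operatorname{dist}(\chi-hF,\mathcal K)\ge c_0h\qquad(\chi\in\partial\mathcal K,\ F\in\mathcal F(\chi),\ h>0). \tag{8}
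$$

Seeber and Andritsch (2025, Lemma 6.2) and Zapf et al. (2026a) use convexity to place the predecessor of a boundary point outside a sublevel set. Condition (8) isolates this property. Dilating a single set is the idea behind implicit Lyapunov functions (Polyakov et al., 2015). Here the set need not be convex, and its dilates need not be nested.

**Lemma 5 (Capture from a trapping set).** *If a trapping set exists, all conclusions of Theorem 1 hold.*

*Proof.* The connected component of the origin in $\mathcal K$ is again trapping, since its boundary lies in $\partial\mathcal K$. So assume that $\mathcal K$ is connected.

*Invariance.* Fix $\gamma>0$ and an increment. The successors of the points of $D(\gamma)\mathcal K$ form a connected set, which contains $0$ by (F3). By homogeneity and (8) with $h=h_0/\gamma$, this set misses the boundary of $D(\gamma)\mathcal K$. Hence it lies in the interior. All dilates of $\mathcal K$ are therefore invariant, which proves uniform Lyapunov stability.

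*Decrease.* Let $\chi\in D(\gamma)\mathcal K$ and $\chi^+\ne0$. As $\gamma'$ decreases from $\gamma$ to zero, $D(\gamma')^{-1}\chi^+$ moves from $\operatorname{int}\mathcal K$ to infinity. It thus lies on $\partial\mathcal K$ for some value $\gamma^+\in(0,\gamma)$. With $R_0=\max_{\mathcal K}\|\cdot\|$, (8) gives

$$
\frac{c_0h_0}{\gamma^+}\le\big\|D(\gamma^+)^{-1}\chi-D(\gamma)^{-1}\chi\big\|\le R_0\big((\gamma/\gamma^+)^3-1\big).
$$

If $\gamma\le2\gamma^+$, the right-hand side is at most $7R_0(\gamma-\gamma^+)/\gamma^+$. In every case,

$$
\gamma-\gamma^+\ge\min\{\gamma^+,\ c_0h_0/(7R_0)\}.
$$

*Finite entry.* Choose $\gamma_*>0$ such that all $D(\gamma)\mathcal K$ with $\gamma\le\gamma_*$ lie in the set of (F3), written in the coordinates $\chi$. At $k=2$, one may take $\gamma$ to be a fixed multiple of $(|a_2|^{1/3}+|b_2|^{1/2}+|q_2|)/T$. Each step with $\gamma^+>\gamma_*$ lowers $\gamma$ by at least a fixed positive amount. Once $\gamma^+\le\gamma_*$, three more steps reach zero. This proves capture and (5). ∎

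Condition (8) will be verified by the following test. Suppose that at each boundary point $\chi$ there are a vector $n$ and a function $\ell(u)=L|u|$ or $\ell(u)=Lu_+$ such that

$$
n^\top(\chi'-\chi)\le\ell(w-w')\quad(\chi'\in\mathcal K),\qquad n^\top F+\ell(F_3)\le-c_1\quad(F\in\mathcal F(\chi)). \tag{9}
$$

Here $c_1>0$ is fixed, and $n$ and $L\ge0$ are uniformly bounded. Writing $\chi'=\chi-hF+\Upsilon$ in (9) gives $c_1h\le(\|n\|+L)\|\Upsilon\|$, which is (8). Both sets below satisfy $\mathcal K=-\mathcal K$, so it suffices to test one of each pair of opposite faces.

### 4.3. Weak damping

The first set is a sublevel set of an energy centered at the equilibrium $\xi=w^3$ that belongs to a frozen integral state. This centering, together with a cross term, also appears in Moreno (2015).

**Proposition 6.** *If $\varepsilon\ge1/12$ and $M\varepsilon^{3/4}\le1/1500$, a trapping set exists.*

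*Proof.* Let $\alpha=\varepsilon^{-3/4}/41$. Then $\varepsilon^{-1/4}\le1.87$, $\alpha\le0.16$ and $\varepsilon\alpha^2\le0.0021$. Put $e=\xi-w^3$, $r=\eta+\alpha e$ and

$$
B=\int_{w^3}^{\xi}\big(\lfloor u\rceil^{1/3}-w\big)\,du=\tfrac34p^4-wp^3+\tfrac14w^4,\qquad g=B+\tfrac\varepsilon2r^2 .
$$

The set $\mathcal K=\{|w|\le1,\ g\le0.24\}$ is compact and has the origin in its interior.

*Bounds on $\mathcal K$.* If $|w|\le1$ and $|p|\ge4/3$, then $B\ge\frac34p^4-|p|^3+\frac14\ge\frac14$. Hence $|\xi|\le64/27$ on $\mathcal K$. On this range the cube root has slope at least $3/16$, so

$$
B\ge\tfrac3{32}e^2,\qquad e(p-w)-B=\int_{w^3}^{\xi}\big(p-\lfloor u\rceil^{1/3}\big)\,du\ge\tfrac3{32}e^2 . \tag{10}
$$

It follows that $|e|\le1.6$, $|r|\le0.7\varepsilon^{-1/2}$ and $\varepsilon\alpha|r|\le0.032$. Since $s^2\le|r|+\alpha|e|$, also

$$
(\varepsilon\alpha s)^2\le\frac{0.7}{41^2}+\frac{1.6\,\varepsilon^{-1/4}}{41^3}<\frac1{100}.
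$$

*The face $w=1$.* Here $\xi\le0$ would give $B\ge1/4$. Thus $\xi>0$ and $F_3\le-m$, and (9) holds with $n=(0,0,1)$ and $L=0$.

*The face $g=0.24$.* Take $n=(\partial_\xi g,\partial_\eta g,0)$ and $\ell(u)=3.5|u|$. For $\chi'\in\mathcal K$, replacing $w'$ by $w$ changes $r'$ by at most $\min\{3\alpha|w-w'|,2\alpha\}$. Therefore

$$
g(\xi',\eta',w)-g(\chi')\le\big[1+\tfrac{64}{27}+3\varepsilon\alpha(|r'|+\alpha)\big]|w-w'|\le3.5|w-w'| .
$$

Because $g$ is convex in $(\xi,\eta)$, the first inequality of (9) follows. For the second, direct computation gives

$$
n^\top F=-\alpha\big[e(p-w)+\tfrac\varepsilon2r^2\big]+\varepsilon\alpha\big(r\eta+\tfrac12r^2\big)-rs .
$$

Now use (10) and the estimates

$$
r\eta+\tfrac12r^2\le\tfrac52\eta^2+\tfrac32\alpha^2e^2,\qquad \tfrac52\varepsilon\alpha\eta^2\le\tfrac14|s|^3,
$$

$$
\tfrac14|s|^3-rs\le\alpha|e||s|-\tfrac34|s|^3\le\tfrac49(\alpha|e|)^{3/2}.
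$$

With $\sqrt\alpha\le0.4$, they yield

$$
n^\top F/\alpha\le-0.24+\big(\tfrac8{45}|e|^{3/2}-\tfrac3{32}e^2\big)+\tfrac32\varepsilon\alpha^2e^2 .
$$

The bracket increases for $|e|\in[0,1.6]$ and is below $0.12$ at $1.6$. The last term is below $0.01$. Hence $n^\top F\le-0.1\alpha$, whereas $\ell(F_3)\le3.5M\le0.096\alpha$. ∎

### 4.4. Strong damping

For small $\varepsilon$, the variable $s$ follows $w-p$ with a lag. The second construction prescribes a target value $z(w)$ for $w-p$, integrates it to a bound $\Xi(w)$ on $\xi$, and adds a convex function of $\eta$ that accounts for the lag.

Choose $S>1$, $0<Z<1$, nodes $-Z\le w_1\le0<w_2\le w_3=1$, and $0\le Z'\le5S/6$, with $Z'=0$ if $w_2=1$. Let $z$ be the continuous piecewise affine function with the values $-Z,-Z,0,Z'$ at $-1,w_1,w_2,1$. Put

$$
P(w)=w-z(w),\quad \nu=4\varepsilon M,\quad \omega=\tfrac43\varepsilon,\quad s_0=\tfrac65Z',\quad R=2ZS^2+\tfrac23Z^3,
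$$

$$
E=\max_{u\ge0}\Big(u-\frac{Mu^3}{Z^2}\Big)=\frac{2Z}{3\sqrt{3M}} .
$$

Define $\Xi$ on $[-1,1]$ by $\Xi(-1)=-\varepsilon R$ and $\Xi'=z_-^2/M-z_+^2/m$. This function is concave. Write $P_i=P(w_i)$ and $X_i=\Xi(w_i)$, so that

$$
X_1=\frac{Z^2(1+w_1)}M-\varepsilon R,\qquad X_2=X_1+\frac{Z^2(w_2-w_1)}{3M},\qquad X_3=X_2-\frac{Z'^2(1-w_2)}{3m}.
$$

**Proposition 7.** *Let $\varepsilon\le1/12$ and $M\ge2/3$. A trapping set exists if*

$$
\begin{aligned}
&\text{(C1)}\quad S>1+E,\\
&\text{(C2)}\quad 2Z(1-Z)>\nu S^2-\nu Z^2/(1+\nu),\\
&\text{(C3)}\quad Z^2>MP_1^2,\\
&\text{(C4)}\quad X_1>\max\{P_1^3,\ \omega S^3\},\\
&\text{(C5)}\quad X_i>\max\big\{P_i^3+\omega s_0^3,\ \big(P_i-\tfrac14(S-s_0)\big)_+^3+\omega S^3\big\}\quad(i=2,3).
\end{aligned}
$$

*Proof.* The hypotheses give $\omega<1/8$ and $E<Z/2$. They also give $\nu<1$, since otherwise the right-hand side of (C2) would exceed $1/2$.

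*Construction.* By (C4), (C5) and concavity, $\Xi>\omega S^3$ on $[w_1,1]$. For $w$ in this interval and $s\le S$, let

$$
\hat p(s,w)=\big(\Xi(w)-\omega s_+^3\big)^{1/3}.
$$

This function is concave in each argument and nonincreasing in $s$. Since $\omega<1/8$,

$$
\hat p(s,w)\ge\hat p(0,w)-s_+/2 . \tag{11}
$$

The inequality $\hat p(0,w)>P(w)$ holds at the nodes. It holds between them as well, because $P$ is affine there. Fix $\tau_0\in(0,Z)$ with $\hat p(0,w)>P(w)+\frac32\tau_0$ on $[w_1,1]$, and fix $S_0\in(1+E,S)$.

For $\tau\ge0$, define

$$
\psi_\tau(\eta)=\max_{\mu\ge\tau}\big(2\mu\eta-\tfrac23\mu^3\big).
$$

The maximizer is $\mu=\max\{\tau,s\}$. The function $\psi_\tau$ is convex and nondecreasing in $\eta$, with slope $2\mu$. It is nonincreasing and locally Lipschitz in $\tau$, and it is at most $\frac43s_+^3$. With $\tau(w)=\max\{-z(w),\tau_0\}$, set

$$
g(\chi)=\xi+\varepsilon\psi_{\tau(w)}(\eta)-\Xi(w),
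$$

$$
\mathcal K=\{|w|\le1,\ |\eta|\le S_0^2,\ g(\chi)\le0,\ g(-\chi)\le0\}.
$$

This set is compact, and the origin is interior because $g(0)\le-\Xi(0)<0$.

*The flat faces.* On $\mathcal K$ one has $\psi_{\tau(w)}(\eta)\ge\psi_Z(\eta)>\psi_Z(-S^2)=-R$. Since $\Xi'\le Z^2/M$, it follows that

$$
\xi<Z^2(1+w)/M .
$$

On the face $w=-1$, this gives $\xi<0$ and hence $F_3\ge m$. It also gives $p-w\le1+E$ throughout $\mathcal K$. On the face $\eta=-S_0^2$, therefore, $\varepsilon F_2\ge S_0-1-E>0$. Both faces satisfy (9) with their outer normals and $L=0$.

*The face $g=0$.* Let $\mu=\max\{\tau(w),s\}$ and $n=(1,2\varepsilon\mu,-\Xi'(w))$. Since $\tau(\cdot)$ is nonincreasing and Lipschitz, there is a constant $L$ with

$$
\varepsilon\psi_{\tau(w')}(\eta')\ge\varepsilon\psi_{\tau(w)}(\eta')-L(w-w')_+\qquad(\chi'\in\mathcal K).
$$

Convexity of $\psi_{\tau(w)}$ and of $-\Xi$ then gives the first inequality of (9), with $\ell(u)=Lu_+$.

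For $w<w_1$, the value $\tau(w)=Z$ is maximal, so one may take $L=0$. For $w\ge w_1$, the face has $p\ge\hat p(s,w)>0$, so $F_3<0$. In both cases $\ell(F_3)=0$. By compactness, it remains to prove that

$$
G:=n^\top F=\eta+2\mu(w-p-s)-\Xi'(w)F_3<0
$$

at every point of the face and for every $F\in\mathcal F(\chi)$.

If $\xi>0$, then $-\Xi'F_3\le-\lfloor z\rceil^2$. The same holds if $\xi=0$, which is possible only for $w<w_1$. Hence, for $\xi\ge0$,

$$
G\le2\mu(P-p)-\Pi,\qquad \Pi:=\lfloor z\rceil^2-\lfloor s\rceil^2+2\mu(s-z). \tag{12}
$$

If $\xi<0$, then $w<w_1$ and $-\Xi'F_3<0$. Five cases cover the face.

*Case 1: $w\ge w_1$ and $\mu=\tau_0$.* Here $z\ge-\tau_0$ and $s\le\tau_0$. The function $\lfloor u\rceil^2-2\tau_0u$ is at least $-\tau_0^2$ for $u\ge-\tau_0$ and at most $\tau_0^2$ for $u\le\tau_0$. Thus $\Pi\ge-2\tau_0^2$, and (11) and (12) give

$$
G\le2\tau_0\big(P-\hat p(0,w)+\tfrac32\tau_0\big)<0 .
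$$

*Case 2: $w\ge w_1$, $\mu>\tau_0$ and $z\le0$.* Now $\mu=\max\{|z|,s\}$. For $s\le0$ one has $\Pi=(s-z)^2$. For $s\ge0$, the inequality $z^2+s^2\le\mu(s+|z|)$ gives $\Pi\ge\mu(s+|z|)$. So $\Pi\ge\mu s_+$ in both situations, and $G\le2\mu(P-\hat p(0,w))<0$ by (11) and (12).

*Case 3: $w\ge w_1$, $\mu>\tau_0$ and $z>0$.* Now $w>w_2$, $\mu=s$ and $\Pi=(s-z)^2$. The quadratic form

$$
2(s-z)^2-s\big(s-\tfrac65z\big)=s^2-\tfrac{14}5sz+2z^2
$$

is nonnegative, and $\frac65z\le s_0$. Hence $\Pi\ge\frac12s(s-s_0)_+$, and by (12) it suffices to show that

$$
\hat p(s,w)>P(w)-\tfrac14(s-s_0)_+ .
$$

For $w\in\{w_2,1\}$, (C5) gives this at $s=s_0$ and $s=S$. Monotonicity extends it to $s\le s_0$, and concavity in $s$ extends it to $[s_0,S]$. Concavity in $w$ then extends it to $[w_2,1]$.

*Case 4: $w<w_1$ and $s\le Z$.* Here $\mu=Z$, and the equation $g=0$ reads

$$
2Zw=-2Z+2Mp^3/Z+\nu(\eta+S^2).
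$$

Since $\nu<1$, the maximum of $(1+\nu)\lfloor s\rceil^2-2Zs$ over $s\le Z$ is $Z^2/(1+\nu)$. Together with (C2), this yields

$$
G_0:=\eta+2Z(w-p-s)+Z^2<2Z\Big(\frac{Mp^3}{Z^2}-p\Big).
$$

- If $0\le p\le Z/\sqrt M$, then $G\le G_0<0$.
- If $p<0$, then $G\le G_0-Z^2<2ZE-Z^2<0$.
- If $p>Z/\sqrt M$, then $p>P_1\ge P(w)$ by (C3). Since $\Pi\ge0$ as in Case 2, (12) gives $G<0$.

*Case 5: $w<w_1$ and $s>Z$.* Here $\mu=s$. If $\xi\ge0$, then $w-p\le0$ and $G\le Z^2-s^2<0$.

If $\xi<0$, then $\Xi(w)=\xi+\omega s^3<\xi+X_1$ by (C4). As $\Xi(w)=X_1+Z^2(w-w_1)/M$ and $w_1\le0$, this gives $w<Mp^3/Z^2$. Thus $w-p<E<s/2$, and $G\le-s^2+2s(w-p)<0$. ∎

### 4.5. Proof of the capture theorem

*Proof of Theorem 1.* By Lemma 5, a trapping set is all that is needed.

*Case (c)* follows from (6) and Proposition 6 with $M=\kappa+d$.

*Cases (a) and (d)* follow from Proposition 7 with the parameters of Appendix A.

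*Case (b).* Take $m=\kappa-d$ and $M=\kappa+d$. If $M\le2/3$, case (a) applies. Otherwise choose

$$
w_2=\tfrac12M^{-1/3},\qquad Z=1-\tfrac14w_2,\qquad w_1=-Z,\qquad Z'=1,\qquad S=\tfrac32 .
$$

Then $w_2<0.58$, $Z>0.855$, $P_1=P_3=0$ and $MP_2^3=1/8$. By (6) and $34^{4/3}>110$, the hypotheses give

$$
\varepsilon M\le w_2/55,\qquad m/M=1-2d/M\ge1-w_2 .
$$

Condition (C1) holds because $E<1/2$, and (C3) holds because $P_1=0$. Condition (C2) follows from

$$
\nu S^2\le\tfrac9{55}w_2<\tfrac12Zw_2=2Z(1-Z).
$$

Since $R+\frac43S^3\le\frac{29}3$,

$$
M(X_1-\omega S^3)\ge\big(\tfrac14Z^2-\tfrac{29}{165}\big)w_2>0,
$$

which is (C4). Finally,

$$
3M(X_2-X_1)=Z^2(Z+w_2)\ge\big(1-\tfrac12w_2\big)\big(1+\tfrac34w_2\big)\ge1,
$$

$$
3M(X_2-X_3)=(1-w_2)M/m\le1 .
$$

Hence $X_2>P_2^3+\omega S^3$ and $X_3\ge X_1>\omega S^3$, which gives (C5). Proposition 7 applies. ∎

## 5. Divergence for large gain ratios

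This section proves Theorem 3(ii). Far from the origin, one step of (4) is small relative to the state, so expanding continuous-time solutions produce diverging discrete ones. Two lemmas supply such solutions. Auxiliary symbols are local to this section.

### 5.1. From expansion to divergence

For $0\le\Delta'\le\Delta$, consider the inclusion

$$
\dot x=y,\qquad \dot y=w-k_1\lfloor x\rceil^{1/3}-k_2\lfloor y\rceil^{1/2},\qquad \dot w\in-k_3\lfloor x\rceil^0+\Delta'\lfloor w\rceil^0 . \tag{13}
$$

Call it *expanding* if there are a nonempty compact set $\mathcal N\not\ni0$ and a number $\rho>1$ such that every solution starting in $\mathcal N$ enters the interior of $\mathcal N_\rho=\bigcup_{\gamma\ge\rho}D(\gamma)\mathcal N$. Positive rescalings of time and of the individual coordinates preserve this property.

**Lemma 8.** *If (13) is expanding, the conclusion of Theorem 3(ii) holds for every $T>0$.*

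*Proof.* Consider trajectories of (4) that start at an index $j$, with $|\delta_k|\le\Delta'$ and

$$
\delta_k=\tfrac12\Delta'(\operatorname{sgn}q_{k-1}+\operatorname{sgn}q_{k-2})\qquad(k\ge j+2). \tag{14}
$$

The first claim is that, for all $\gamma$ above some $\gamma_0$, each such trajectory with $\zeta_j\in D(\gamma)\mathcal N$ later visits $\mathcal N_{\rho\gamma}$.

Otherwise take counterexamples with $\gamma_n\to\infty$. The rescaled points $D(\gamma_n)^{-1}\zeta_{j+i}$ are implicit Euler iterates with step $1/\gamma_n$. By (7) and the discrete Gronwall inequality, their linear interpolants are uniformly bounded and uniformly Lipschitz on each compact time interval. A subsequence converges locally uniformly. The limit starts in $\mathcal N$ and solves (13), because the delay in (14) tends to zero and the right-hand side of (13) is upper semicontinuous with compact convex values (Filippov, 1988). The limit enters $\operatorname{int}\mathcal N_\rho$, and so do the iterates for large $n$, a contradiction.

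Now let $\phi=0$ on $[0,2T]$, and let $\phi$ have slope $\Delta'\operatorname{sgn}q_k$ on $[t_k,t_{k+1}]$ for $k\ge2$. This defines $\phi$ recursively, since $q_k$ depends only on $\phi$ before $t_k$. The disturbance satisfies (2) and gives (14) for $k\ge4$.

Every $\zeta_2$ arises from some initial data, because each step has an explicit predecessor and $(a_0,b_0,v_0)$ is arbitrary. Choose $\zeta_2\in\mathcal N_{2\gamma_0}$. Repeated use of the claim shows that $\zeta_k$ is unbounded. By the second line of (4), $(a_k,b_k)$ is then unbounded, and by (F4) so is the plant state. ∎

### 5.2. Small derivative gain

The first source of expansion is a Chetaev function.

**Lemma 9.** *There is an absolute constant $\epsilon_*\in(0,1]$ such that (13) with $\Delta'=0$ is expanding whenever $k_2\max\{k_1^{3/4},k_3^{1/2}\}\le\epsilon_*k_3$.*

*Proof.* Multiplying the state by $\Lambda$ replaces the gains by $(\Lambda^{2/3}k_1,\Lambda^{1/2}k_2,\Lambda k_3)$ and preserves the hypothesis. So assume $\max\{k_1,k_3\}=1$. Then $k_2\le\epsilon_*k_3\le1$.

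Let $N=(x^4+y^6+w^{12})^{1/12}$. On $\{N=1\}$, the derivative of $y/N$ along (13) is bounded by an absolute constant $K_0>0$. For $0<\alpha\le1$, the function

$$
H=\tfrac12y^2+\tfrac34k_1|x|^{4/3}-wx+k_3\Big(\frac{xy}{2K_0N}+\alpha\lfloor w\rceil^2y\Big)
$$

is homogeneous of degree four under $D(\gamma)$. Its first three terms have the derivative $k_3|x|-k_2|y|^{3/2}$. On $\{N=1\}$, therefore,

$$
\dot H/k_3\ge\Big[\frac{|x|}2+\frac{y^2}{2K_0}+\alpha\big(|w|^3-|x|^{1/3}-2|y|\big)\Big]-2\epsilon_* .
$$

The sum of the first two terms in the bracket vanishes only at $(0,0,\pm1)$, where the coefficient of $\alpha$ equals one. By compactness, the bracket has a positive minimum for some small absolute $\alpha$. Choose $\epsilon_*$ at most one third of this minimum. Homogeneity then gives $\dot H\ge\epsilon_*k_3N^3$ away from the origin.

Along a solution from $\mathcal N=\{N=1,\ H\ge0\}$, the function $H$ becomes positive at once. Since $H/N^4$ is bounded, both $H$ and $N$ tend to infinity. The solution thus enters $\{N>2,\ H>0\}\subset\operatorname{int}\mathcal N_2$. ∎

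### 5.3. Small proportional gain

The second argument follows one half-turn under an extremal disturbance, as is done for the super-twisting algorithm by Seeber and Horn (2018) and Fomichev and Vysotskii (2023). Put

$$
\lambda=\frac{k_3}{k_2^2},\qquad \beta=\frac{k_1}{(k_3k_2^2)^{1/3}},\qquad \theta=\frac{\Delta}{2k_3}<\frac12 .
$$

**Lemma 10.** *For each $\lambda_0>0$ there is $C_0$ such that (13) with $\Delta'=\Delta/2$ is expanding whenever $\lambda\le\lambda_0$ and $\lambda+\theta\ge C_0\beta$.*

*Proof.* All constants, including those in $O(\cdot)$, depend only on $\lambda_0$. Taking $C_0$ large makes $\beta$ as small as needed. In the variables $X=k_3k_2^2x$, $Y=k_2^2y$ and the time $k_3t$, again written $t$, (13) becomes

$$
\dot X=Y,\qquad \lambda\dot Y=w-\beta\lfloor X\rceil^{1/3}-\lfloor Y\rceil^{1/2},\qquad \dot w\in-\lfloor X\rceil^0+\theta\lfloor w\rceil^0 .
$$

Let $\mathcal N$ consist of $[0,1]\times[0,4]\times\{1\}$ and its negative. By symmetry, consider a solution that starts in the first part.

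*The half-turn.* The solution has $X>0$ on a maximal interval $(0,t'')$. There $w$ coincides with the function $\bar w$ that decreases from $1$ at the rate $1-\theta$ until it vanishes at a time $t'\le2$, and at the rate $1+\theta$ afterwards. Let $U$ solve

$$
\lambda\dot U=\bar w-\lfloor U\rceil^{1/2},\qquad U(0)=Y(0).
$$

The right-hand side decreases in $U$, so scalar comparison applies and gives $Y\le U\le4$. Moreover, $\bar w\le-1$ for $t\ge3$, so $U\le0$ for $t\ge3+4\lambda$, and $U\to-\infty$. Hence $t''<\infty$ and $X\le13+16\lambda_0$.

Thus $0\le\beta X^{1/3}\le K_1\beta<1$ on the half-turn, for a constant $K_1$. Another comparison gives

$$
\lfloor Y\rceil^{1/2}\ge-w_--K_1\beta . \tag{15}
$$

While $w\ge-2$, one has $t\le4$ and $Y,U\in[-9,4]$. On this range the signed square root has slope at least $1/6$. So $\lambda\frac{d}{dt}(U-Y)\le K_1\beta-(U-Y)/6$, and therefore $U-Y\le6K_1\beta$.

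*Rise and fall.* For $j=1,2$, let $A_j=2/(1+\sqrt{1+4j\lambda})$, so that $j\lambda A_j^2=1-A_j$. On $[0,t']$ one has $U\ge0$. Using $2A_1\bar w\sqrt U\le A_1^2\bar w^2+U$,

$$
\frac d{dt}(2\lambda A_1\bar wU)\ge(2A_1-A_1^2)\bar w^2-(1+2\lambda A_1)U=(1+2\lambda A_1)(A_1^2\bar w^2-U).
$$

The integral of the left-hand side over $[0,t']$ is $-2\lambda A_1U(0)\le0$. Hence

$$
\int_0^{t'}U\,dt\ge\frac{A_1^2}{3(1-\theta)} .
$$

For $t\ge t'$, the function $-A_2^2\bar w^2$ is a subsolution of the equation for $U$, since $2\lambda A_2^2(1+\theta)\ge1-A_2$. So $U\ge-A_2^2\bar w^2$ there.

*Growth.* The half-turn cannot end while $w>K_1\beta$, because $Y$ is then positive. For $-2\le w\le K_1\beta$, the preceding estimates give

$$
X\ge\frac{A_1^2}{3(1-\theta)}-\frac{A_2^2w_-^3}{3(1+\theta)}-O(\beta).
$$

At $t''$, therefore, either $w<-2$ or

$$
w_-^3\ge\frac{1+\theta}{1-\theta}\Big(\frac{1+\sqrt{1+8\lambda}}{1+\sqrt{1+4\lambda}}\Big)^2-O(\beta)\ge1+c_2(\lambda+\theta)-O(\beta),
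$$

where $c_2>0$ depends only on $\lambda_0$. For large $C_0$ it follows that $w(t'')<-\rho$, with some $\rho>1$ that does not depend on the solution.

*Return to the dilates of $\mathcal N$.* By (15), $Y(t'')>-4w(t'')^2$. Also $Y(t'')<0$: if it were zero, $\dot Y(t'')<0$ would force $X<0$ just before $t''$. Shortly after $t''$, the solution thus satisfies

$$
w<-\rho,\qquad -|w|^3<X<0,\qquad -4w^2<Y<0 .
$$

This open set lies in $\mathcal N_\rho$. ∎

*Proof of Theorem 3(ii).* One has $\Theta=\max\{(\lambda/\beta)^{3/4},\,2\theta/\beta\}$. Take $\lambda_0=\epsilon_*^{-2}$, the corresponding $C_0$, and $C=\max\{2C_0,\epsilon_*^{-4/3}\}\ge1$. If $\Theta\ge C$, then $\max\{\lambda,2\theta\}\ge C\beta$.

For $\lambda\le\lambda_0$, Lemma 10 applies. For $\lambda>\lambda_0$, one has $\lambda>1>2\theta$ and hence $\lambda\ge C\beta$. Then

$$
\frac{k_2k_1^{3/4}}{k_3}=(\beta/\lambda)^{3/4}\le\epsilon_*,\qquad \frac{k_2k_3^{1/2}}{k_3}=\lambda^{-1/2}\le\epsilon_*,
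$$

so Lemma 9 applies. In either case (13) is expanding, and Lemma 8 completes the proof. ∎

## 6. Conclusions

For the ideal sampled double integrator, global capture of the implicit PID-like controller is governed, up to absolute constants, by the inequality $\Delta<k_3$ and two scale-invariant ratios. Explicit bounds on these quantities give capture and third-order output accuracy for every sampling time. If either ratio is large, some admissible disturbance and initial state make the plant diverge. On the gain set of Corollary 2, the slope bound is exact.

Two questions remain. The constants in Theorem 3 are not optimized, so the exact boundary of the capture region is not determined. For design A, the bound $\Delta\le2k_3/3\approx0.733\Lambda$ improves on $0.55\Lambda$ but does not reach the value $\Delta=\Lambda$ that Zapf et al. (2026b) certify in continuous time.

## Appendix A. Parameters for cases (a) and (d)

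In case (a), $\varepsilon\le1/12$ and $\kappa+d\le2/3$. For the two designs, $\varepsilon$ and $\kappa$ do not depend on $\Lambda$. Design A has $\varepsilon<0.0242$ and $1.596<\kappa<1.6$. Design B has $\varepsilon=0.0125$ and $\kappa=1.6$. With $d\le2\kappa/3$ and $d\le4\kappa/5$, respectively, the values of $m$ and $M$ in Table A.1 are admissible.

Conditions (C1)–(C5) persist when $\varepsilon$ decreases, so they are evaluated at its upper bound. In each comparison, the left-hand side is rounded down and the right-hand side is rounded up.

*Table A.1. Parameters and inequalities of Proposition 7.*

| | Case (a) | Design A | Design B |
|---|---|---|---|
| bound on $\varepsilon$ | $1/12$ | $0.0242$ | $0.0125$ |
| $m,\ M$ | $\kappa-d,\ 2/3$ | $0.532,\ 8/3$ | $0.32,\ 2.88$ |
| $S,\ Z,\ Z'$ | $1.38,\ 0.805,\ 0$ | $1.21,\ 0.87,\ 0.58$ | $1.22,\ 0.94,\ 0.55$ |
| $w_1,\ w_2$ | $0,\ 1$ | $-0.42,\ 0.555$ | $-0.44,\ 0.61$ |
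| (C1) | $1.38>1.3795$ | $1.21>1.2051$ | $1.22>1.2132$ |
| (C2) | $0.3139>0.3054$ | $0.2262>0.2227$ | $0.1128>0.1032$ |
| (C3) | $0.648>0.433$ | $0.7569>0.54$ | $0.8836>0.72$ |
| (C4) | $0.6875>0.5217$ | $0.0923>0.0912$ | $0.1299>0.125$ |
| (C5), $i=2$ | $1.0115>1$ | $0.1845>0.1819$ | $0.2372>0.2318$ |
| (C5), $i=3$ | $1.0115>1$ | $0.0908>0.0850$ | $0.1144>0.0960$ |
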